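\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}

\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\newcommand{\HH}{\mathcal H}
\newcommand{\CC}{\mathcal C}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
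\newcommand{\norm}[1]{\|#1\|}
\newcommand{\set}[1]{\{#1\}}

\title{Impossibility of Full Convergence under Semidefinite Proximal Steps\\
and Consequences for the Method of Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A semidefinite proximal step leaves some directions unregularized. In the
method of multipliers these are all the primal directions, and the classical
theory shows only that primal cluster points are optimal. We prove that this
gap cannot be closed by any algorithm. No deterministic or randomized method
that accesses a convex program through exact minimizations of ordinary or
augmented Lagrangians produces a sequence converging to a solution on all
smooth problems with compact solution sets. This remains true if the method
may switch among finitely many semidefinite primal proximal terms whose kernels
intersect pairwise, for instance any finite family of terms of rank less than
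half the dimension. In contrast, one rank-one term per step, in a random
direction, is enough for convergence.

The standard algorithms fail on small problems even when their subproblems
have unique solutions. On one smooth program in three variables, the method of
multipliers fails to converge to a solution for every penalty sequence. On an
explicit second-order cone program we determine which nondecreasing penalty
sequences with bounded ratios give convergence, and the textbook adaptive rule
does not. Bracketed progressive decoupling diverges on another second-order
cone program for every constant proximal parameter.
\end{abstract}

\section{Introduction}

Let $\varphi$ be a closed proper convex function on a product $X\times Y$ of
Euclidean spaces. The method of multipliers treats the problem
\begin{equation}\label{eq:problem}
  \text{minimize }\varphi(x,u)\quad\text{subject to}\quad u=0
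\end{equation}
by the steps
\begin{equation}\label{eq:alm}
  (x^{k+1},u^{k+1})\in\argmin_{x,u}
  \Bigl\{\varphi(x,u)-\inner{y^k}{u}+\frac{c_k}{2}\norm{u}^2\Bigr\},
  \qquad y^{k+1}=y^k-c_ku^{k+1}.
\end{equation}
Rockafellar \cite{Rockafellar1976} showed that, when a Lagrange multiplier
exists and $\inf_kc_k>0$, the sequence $\set{y^k}$ converges and the cluster
points of $\set{x^k}$ are optimal. To obtain convergence of $\set{x^k}$ itself,
one usually assumes that the solution is unique or adds a positive definite
proximal term in $x$.

Li, Rockafellar and Sun \cite{LRS} view \eqref{eq:alm} as an instance of the
semidefinite proximal point algorithm
\begin{equation}\label{eq:ppa}
  0\in T(z^{k+1})+c_k^{-1}B_k(z^{k+1}-z^k).
\end{equation}
Here $T$ is maximal monotone and the operators $B_k\succeq0$ have a common
range $H_*$ and kernel $H_{**}$. Each step consists of an active update in
$H_*$ and a choice from a completion fiber in $H_{**}$. One of the two
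questions posed in \cite{LRS} is how the completions can be controlled. If one
fiber is bounded, \cite[Theorem~4.3]{LRS} gives convergence of the active
components and boundedness of the completions. It gives convergence of the
whole sequence when the limiting fiber is a singleton.

This leaves open whether the singleton assumption is needed. One might hope
that the iterates converge as soon as the subproblems have unique solutions.
Failing that, one might try a better penalty rule, an averaging procedure, or a
cycle of semidefinite terms that regularize each variable in turn.

Our main result, Theorem~\ref{thm:impossible}, excludes such remedies all at
once. We allow a method to choose multipliers, penalty matrices and proximal
centers adaptively and at random, to see every subproblem's entire solution
set, and to output any points it likes. Its primal proximal terms must each
vanish on one of finitely many subspaces, any two of which have a nonzero
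common vector. We prove that no such method converges to a solution on all
smooth convex programs with compact solution sets. With no primal proximal
term, the model contains the method of multipliers, its dual accelerations,
dual bundle methods, and dual subgradient methods with primal averaging as in
\cite{LPS}. It follows that, for every nontrivial splitting
$H_*\oplus H_{**}$, no algorithm built from the steps \eqref{eq:ppa} converges
in the full space on all problems.

The bad problem in that theorem depends on the method. For the standard
methods we also give fixed examples. A single smooth program defeats
\eqref{eq:alm} for all penalty sequences, even those chosen with full knowledge
of the problem (Theorem~\ref{thm:all-penalties}). A second-order cone program
defeats the usual adaptive penalty rule (Corollary~\ref{cor:rule}), and another
defeats bracketed progressive decoupling (Example~\ref{ex:pda}).

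On the positive side, singular proximal terms do suffice if their kernels vary
enough. Theorem~\ref{thm:moving} gives a convergent scheme for every maximal
monotone mapping with a nonempty bounded zero set. For \eqref{eq:problem} it
needs only one rank-one primal term per step. Thus, when $\dim X\ge3$,
regularizing one random \emph{direction} at a time can be made to converge,
while regularizing one \emph{coordinate} at a time cannot.

Earlier work on semidefinite steps obtains either convergence of the
regularized block \cite{Ha} or full convergence under hypotheses that make
every fiber a singleton \cite{BCLN}. Changing blocks were considered in
\cite{BertsekasTseng}. For recent whole-sequence results on primal--dual
variants of \eqref{eq:alm}, see \cite{HHXF}. Divergence caused by arbitrary
choices among nonunique subproblem solutions is easy to arrange, as in
\cite[Example~6.2]{Glowinski}; our examples do not rely on such choices. The
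closest negative results that we know concern individual algorithms on smooth
convex data: central paths \cite{GGK}, block coordinate descent, exact line
search and Tikhonov paths \cite{BoltePauwels}, and the Frank--Wolfe method
\cite{BCP}. We share with them the idea of placing very flat oscillations near
a solution set. Hiding information in nested neighborhoods comes from oracle
complexity \cite{NY}, and forcing a method to change its answer infinitely often
is a classical device of inductive inference \cite{Gold}.

Section~\ref{sec:constructions} contains the two constructions behind the main
theorem, which is proved in Section~\ref{sec:impossible}.
Section~\ref{sec:standard} treats the standard methods, and
Section~\ref{sec:moving} gives the convergent schemes.
Section~\ref{sec:conclusion} records what is not settled here.

\medskip
\noindent\textbf{Notation.}
The spaces $X$, $Y$ and $\HH$ are Euclidean and nonzero, and
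$\NN=\set{0,1,\ldots}$. For self-adjoint $G\succeq0$ we put
$\norm{u}_G^2=\inner{Gu}{u}$. The indicator and support functions of a set $K$
are $\delta_K$ and $h_K$. The $C^r$ norm of a function is the largest supremum
norm of its derivatives of orders $0$ to $r$. A smooth function is \emph{flat}
at a point if it vanishes there together with all its derivatives. For positive
sequences, $a_k\asymp b_k$ means that $a_k/b_k$ stays between two positive
constants. We call $x$ a solution of \eqref{eq:problem} if it minimizes
$\varphi(\cdot,0)$.

\section{Prescribed completions and sections with equal projections}
\label{sec:constructions}

The saddle mapping
\[
  T_\ell(x,y):=\set{(v,u)\mid(v,y)\in\partial\varphi(x,u)}
\]
is maximal monotone, and its zeros are the pairs formed by a solution of
\eqref{eq:problem} and a Lagrange multiplier. For $G\succeq0$ on $Y$ and
$S\succeq0$ on $X$, consider the subproblem
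\begin{equation}\label{eq:query}
  \min_{x,u}\Bigl\{\varphi(x,u)-\inner{\hat y}{u}
  +\tfrac12\norm{u}_G^2+\tfrac12\norm{x-\hat x}_S^2\Bigr\}.
\end{equation}
When $G\succ0$ and $y^+:=\hat y-Gu^+$, its optimality condition at $(x^+,u^+)$
is the semidefinite proximal inclusion
\begin{equation}\label{eq:query-ppa}
  0\in T_\ell(x^+,y^+)+\bigl(S(x^+-\hat x),\,G^{-1}(y^+-\hat y)\bigr).
\end{equation}
For $S=0$ this is the setting of \cite[Proposition~4.8]{LRS}. The active space
is then $Y$, the multiplier update depends only on the value function
$\inf_x\varphi(x,\cdot)$, and the completion fiber is
$\argmin_x\varphi(x,u^+)$.

We first show that the value function and the completions can be prescribed
independently of each other.

\begin{theorem}\label{thm:realization}
Let $g\in C^\infty(Y)$ satisfy $\nabla^2g\succeq\frac32I$. Let
$\Omega\subset Y$ be open, and let $\xi:\Omega\to[-1,1]$ be of class
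$C^\infty$. Then there is $F\in C^\infty(\RR\times Y)$ such that
\begin{enumerate}[label=(\roman*)]
\item $F(t,u)-\frac12\norm{u}^2$ is convex;
\item $F(t,u)\ge g(u)$, with equality exactly when $u\in\Omega$ and
$t=\xi(u)$, or $u\notin\Omega$ and $|t|\le1$;
\item $F-g$ is flat at every point of equality.
\end{enumerate}
\end{theorem}

\begin{proof}
Define $q$ on $\RR$ by $q(0)=q'(0)=0$ and $q''(t)=e^{-1/t^2}$. It is smooth,
convex, flat at $0$ and positive elsewhere. Since $q''\le1$ increases with
$|t|$,
\begin{equation}\label{eq:q}
  |q'(t)|\le|t|\,q''(t)\le3\sqrt{q''(t)}\qquad\text{for }|t|\le3.
\end{equation}
Let $b(t):=q(\max\set{|t|-1,0})$. This smooth convex function vanishes exactly
on $[-1,1]$ and has $b''(t)\ge e^{-1}$ for $|t|\ge2$.

Choose a compactly supported smooth $\chi\ge0$ with $\chi=1$ on $[-2,2]$.
Choose smooth functions $\eta_j$, $j\in\NN$, with compact supports in $\Omega$,
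such that the sets $\set{\eta_j\ne0}$ cover $\Omega$. The functions
\[
  E_j(t,u):=\chi(t)\,\eta_j(u)^2\,q\bigl(t-\xi(u)\bigr),
\]
extended by zero, are nonnegative, smooth and compactly supported. We claim
that there are constants $C_j$ such that, in every direction
$(\tau,a)\in\RR\times Y$,
\begin{equation}\label{eq:hessian}
  D^2E_j(t,u)[(\tau,a),(\tau,a)]\ge-C_j\bigl(\norm{a}^2+b''(t)\tau^2\bigr).
\end{equation}
For $|t|\ge2$ this holds because $D^2E_j$ is bounded. For $|t|<2$ and $u$ in
the support of $\eta_j$, put $\zeta:=\tau-D\xi(u)a$. The left side of
\eqref{eq:hessian} equals
\[
  \eta_j^2q''\zeta^2+4\eta_j\,(D\eta_j\,a)\,q'\zeta
  +q\,D^2(\eta_j^2)[a,a]-\eta_j^2q'\,D^2\xi[a,a],
\]
where $q$ and its derivatives are evaluated at $t-\xi(u)\in[-3,3]$. By
\eqref{eq:q}, the first two terms add up to at least $-36(D\eta_j\,a)^2$. The
last two are bounded by a constant times $\norm{a}^2$. This proves
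\eqref{eq:hessian}.

Take $\eps_j>0$ so small that $\sum_j\eps_jC_j\le\frac12$ and
$\eps_j\norm{E_j}_{C^{j+2}}\le2^{-j}$, and set
\[
  F(t,u):=g(u)+b(t)+\sum_j\eps_jE_j(t,u).
\]
The series converges uniformly with all its derivatives. By
\eqref{eq:hessian}, the second derivative of $F$ in the direction $(\tau,a)$ is
at least $\norm{a}^2$, which gives (i). The function $F-g$ is a sum of
nonnegative terms whose common zeros are those listed in (ii). Each term is
flat at those points, which gives (iii).
\end{proof}

\begin{remark}
Take $X=Y=\RR$, $g(u)=u^2$, $\Omega=\RR\setminus\set0$ and $\varphi=F$. If
$y^0\ne0$ and $\sum_kc_k=\infty$, the points $u^k$ in \eqref{eq:alm} are
distinct, tend to zero and do not depend on $\xi$, while $x^k=\xi(u^k)$. By
interpolation, every sequence in $[-1,1]$ is therefore the uniquely determined
primal sequence of some smooth convex program.
\end{remark}

The second construction will neutralize the primal proximal terms. It provides
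a polytope whose parallel sections cannot be told apart by any of them.

\begin{lemma}\label{lem:sections}
Let $N_1,\ldots,N_m$ be subspaces of $X$ with
\begin{equation}\label{eq:pairwise}
  N_i\cap N_j\ne\set0\qquad\text{for all }i,j\in\set{1,\ldots,m}.
\end{equation}
Then there are $\nu\in X$ and a nonempty polytope
$V\subset\set{x\mid|\inner{\nu}{x}|\le1}$ whose sections
$V_t:=\set{x\in V\mid\inner{\nu}{x}=t}$ satisfy
\begin{equation}\label{eq:sections}
  V_t+N_i=V+N_i\qquad\text{for all }t\in[-1,1]\text{ and all }i.
\end{equation}
If $m=1$, each $V_t$ can be taken to be a single point.
\end{lemma}

\begin{proof}
Choose $\nu$ orthogonal to none of the finitely many subspaces $N_i\cap N_j$.
Then choose $z_{ij}=z_{ji}\in N_i\cap N_j$ with $\inner{\nu}{z_{ij}}=2$, and
put
\[
  A_i:=\conv\set{z_{i1},\ldots,z_{im}},\qquad
  K_+:=\sum_{j=1}^mA_j,\qquad
  K_-:=\conv\bigcup_{l=1}^m\ \sum_{j\ne l}A_j .
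\]
An empty sum is $\set0$. The function $\inner{\nu}{\cdot}$ equals $2m$ on $K_+$
and $2m-2$ on $K_-$.

Let $w\in N_i^\perp$. Then $h_{A_i}(w)=0$, and
$h_{A_j}(w)\ge\inner{w}{z_{ji}}=0$ for every $j$. Hence
\[
  h_{K_-}(w)=\sum_jh_{A_j}(w)-\min_lh_{A_l}(w)=h_{K_+}(w).
\]
Thus $K_+$ and $K_-$ have the same projection onto $N_i^\perp$. So do
$\conv(K_+\cup K_-)$ and its sections $\lambda K_++(1-\lambda)K_-$,
$\lambda\in[0,1]$. A translate of this convex hull is the required $V$. For
$m=1$ it is a segment.
\end{proof}

For the three coordinate planes in $\RR^3$, a simpler pair $K_\pm$ consists of
the triangles cut from the cube $[0,1]^3$ by $x_1+x_2+x_3=1$ and by
$x_1+x_2+x_3=2$. They are disjoint, yet each projects onto $[0,1]$ on every
axis.

\section{Impossibility of full convergence}\label{sec:impossible}

Let $\CC$ be the class of problems \eqref{eq:problem} with
\[
  \varphi(x,u)=f(x,u)+\delta_V(x),
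\]
where $V\subset X$ is a nonempty polytope, $f\in C^\infty(X\times Y)$, and
$f-\frac12\norm{u}^2$ is convex. For such a problem, $\zer T_\ell$ is nonempty
and compact, and so is the solution set of every subproblem \eqref{eq:query}.
In particular, implementability and the one-bounded-fiber condition of
\cite{LRS} both hold.

\begin{definition}[Methods]\label{def:method}
Fix subspaces $N_1,\ldots,N_m$ of $X$.
\begin{enumerate}[label=(\alph*)]
\item A query is a tuple $(\hat x,\hat y,G,S)$ with $G\succeq0$, $S\succeq0$
and $\ker S\supset N_i$ for some $i$. Its answer is the solution set of
\eqref{eq:query}, together with the value and all derivatives of $f$ at the
least-norm solution.
\item A method is given $V$ and a random seed. After $k$ answers it outputs a
point $x^k\in X$ and makes its next query. Outputs and queries may be any Borel
functions of the seed and the earlier answers, compact sets being given the
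Hausdorff metric.
\item A method is consistent on a problem if, almost surely, the distance from
$x^k$ to the solution set tends to zero.
\end{enumerate}
\end{definition}

The choice $m=1$, $N_1=X$ allows exactly the ordinary and augmented Lagrangian
minimizations. Consistent methods always exist, since \eqref{eq:alm} with a
constant penalty is one.

\begin{theorem}\label{thm:impossible}
Suppose that \eqref{eq:pairwise} holds. For every method that is consistent on
all problems in $\CC$, there is a problem in $\CC$ on which its output sequence
almost surely fails to converge. Consequently, no method converges almost
surely to a solution on all problems in $\CC$.

If $m=1$, it is enough to assume consistency on the problems with a unique
solution. In that case, almost surely, every subproblem in the divergent run has
a unique solution.
\end{theorem}

The proof uses a family of problems indexed by two sequences. The first hides
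the multiplier, and the second prescribes the completions at successively
smaller values of $\norm{u}$.

Take $\nu$ and $V$ from Lemma~\ref{lem:sections}, and fix a unit vector
$e\in Y$. Let $\omega:Y\to[0,1]$ be smooth, equal to $1$ for
$\norm{u}\le\frac12$ and to $0$ for $\norm{u}\ge1$. Put
$\omega_j(u):=\omega(2^ju)$. Choose $\theta_j>0$ such that
$\theta_{j+1}\le\theta_j/3$ and the $C^{j+2}$ norm of
$\theta_j\inner{e}{\cdot}\omega_j$ is at most $2^{-j-2}$. For
$s\in\set{0,1}^\NN$ and $p\in\set{-1,1}^\NN$, define
\[
  g_s(u):=\norm{u}^2+\sum_{j\ge0}s_j\theta_j\inner{e}{u}\,\omega_j(u),
  \qquad
  \xi_p(u):=p_0+\sum_{j\ge0}(p_{j+1}-p_j)\,\omega_j(u).
\]
Then $g_s$ is smooth, $\frac32I\preceq\nabla^2g_s\preceq\frac52I$, and the map
\begin{equation}\label{eq:multiplier}
  s\longmapsto\nabla g_s(0)=\Bigl(\sum_js_j\theta_j\Bigr)e
\end{equation}
is injective. On $2^{-j-1}\le\norm{u}\le2^{-j}$ the value $\xi_p(u)$ lies
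between $p_j$ and $p_{j+1}$. Hence $\xi_p$ is a smooth function from $\Omega_p$
to $[-1,1]$, where $\Omega_p:=Y$ if $p$ is eventually constant and
$\Omega_p:=Y\setminus\set0$ otherwise.

Let $F_{s,p}$ be given by Theorem~\ref{thm:realization} for $g_s$, $\Omega_p$
and $\xi_p$. \emph{Problem $(s,p)$} is the member of $\CC$ with
\[
  \varphi(x,u)=F_{s,p}\bigl(\inner{\nu}{x},u\bigr)+\delta_V(x).
\]
If $p$ is eventually equal to $t\in\set{-1,1}$, its solution set is $V_t$.
Otherwise its solution set is $V$.

\begin{lemma}\label{lem:answers}
The problems $(s,p)$ have the following properties.
\begin{enumerate}[label=(\alph*)]
\item All solutions of \eqref{eq:query} have the same component $u^+$, namely
the solution of $\nabla g_s(u)+Gu=\hat y$. If $u^+\in\Omega_p$, their
$x$-components are the minimizers of $\norm{x-\hat x}_S$ on $V_{\xi_p(u^+)}$.
Otherwise they are its minimizers on $V$. The reported value and derivatives
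are those of $(x,u)\mapsto g_s(u)$.
\item Suppose that $(s,p)$ and $(s',p')$ agree in all indices $j\le J$. If a
query has $\norm{u^+}>2^{-J}$ on problem $(s,p)$, then it has the same answer on
both problems.
\item Fix a method, its seed and $p$. Only countably many $s$ give a run in
which some answer has $u^+=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On $V\times Y$, the objective in \eqref{eq:query} is
\[
  \Bigl[g_s(u)-\inner{\hat y}{u}+\tfrac12\norm{u}_G^2\Bigr]
  +\tfrac12\norm{x-\hat x}_S^2
  +\bigl[F_{s,p}(\inner{\nu}{x},u)-g_s(u)\bigr].
\]
The first term is minimized only at $u^+$. The second is invariant under
translation by some $N_i$. By \eqref{eq:sections}, its minimum over $V$ is
therefore attained on every section $V_t$. The third is nonnegative, and at
$u=u^+$ it vanishes on at least one whole section. The three terms can thus be
minimized simultaneously, and (a) follows from parts (ii) and (iii) of
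Theorem~\ref{thm:realization}.

(b) On the open set $\set{\norm{u}>2^{-J}}$ we have $g_s=g_{s'}$ and
$\xi_p=\xi_{p'}$. Hence $u^+$ also solves the equation in (a) for $s'$, and the
two answers coincide.

(c) Suppose that query number $n$ is the first with $u^+=0$ in the run on
$(s,p)$. By (a), that query has $\hat y=\nabla g_s(0)$. Choose $J$ so that the
earlier answers all have $\norm{u^+}>2^{-J}$, and label $s$ by
$(n,J,s_0,\ldots,s_J)$. If $s'$ has the same label, then (b) and induction show
that the two runs make the same first $n$ queries. Thus
$\nabla g_{s'}(0)=\hat y=\nabla g_s(0)$, and $s'=s$ by
\eqref{eq:multiplier}. There are only countably many labels.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
Let the $s_j$ be independent fair bits, independent of the seed, and let $\PP$
denote the joint law. For fixed $p$, Lemma~\ref{lem:answers}(a) shows that the
answer is a Borel function of $s$ and the query. The run is therefore
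measurable. By Lemma~\ref{lem:answers}(c) and Fubini's theorem,
\begin{equation}\label{eq:no-hit}
  \text{for each fixed $p$, $\PP$-almost surely every answer has }u^+\ne0.
\end{equation}

We construct sequences $p^1,p^2,\ldots$, with $p^i$ eventually equal to
$(-1)^i$, together with strictly increasing integers $k_i$ and $J_i$. Start with
$p^1\equiv-1$ and $k_0=J_0=0$.

Suppose that $p^i$ is given, and run the method on $(s,p^i)$. The solution set
is $V_{(-1)^i}$ for every $s$, so consistency gives
$\inner{\nu}{x^k}\to(-1)^i$ almost surely. Choose $k_i>k_{i-1}$ with
\[
  \PP\bigl(|\inner{\nu}{x^{k_i}}-(-1)^i|>1/i\bigr)\le2^{-i}.
\]
By \eqref{eq:no-hit}, we can then choose $J_i>J_{i-1}$ with
\[
  \PP\bigl(\text{one of the first $k_i$ answers has }
  \norm{u^+}\le2^{-J_i}\bigr)\le2^{-i}.
\]
Let $p^{i+1}_j:=p^i_j$ for $j\le J_i$, and $p^{i+1}_j:=(-1)^{i+1}$ for $j>J_i$.

Let $p$ be the sequence that agrees with $p^i$ up to index $J_i$ for every $i$.
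By Lemma~\ref{lem:answers}(b), the runs on $(s,p)$ and $(s,p^i)$ have the same
first $k_i$ answers outside an event of probability at most $2^{-i}$. For the
run on $(s,p)$ it follows that
\[
  \PP\bigl(|\inner{\nu}{x^{k_i}}-(-1)^i|>1/i\bigr)\le2^{1-i}.
\]
By the Borel--Cantelli lemma, $\inner{\nu}{x^k}$ almost surely has both $-1$
and $1$ as cluster points. Fubini's theorem now gives an $s$ for which this
property and the property in \eqref{eq:no-hit} hold for almost every seed.
Problem $(s,p)$ is the required problem.

If $m=1$, the sections of $V$ are points. Each problem $(s,p^i)$ then has a
unique solution, and so has each subproblem with $u^+\ne0$.
\end{proof}

\begin{corollary}\label{cor:splitting}
Let $\HH=H_*\oplus H_{**}$ with both subspaces nonzero. Consider algorithms that
access $T$ only through the solution sets of inclusions
$0\in T(z)+c^{-1}B(z-\hat z)$, with arbitrary $\hat z$, $c>0$ and $B\succeq0$
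of kernel $H_{**}$. No such algorithm converges to a zero of $T$ for all maximal
monotone $T$ with nonempty compact zero set.
\end{corollary}

\begin{proof}
Take $Y=H_*$, $X=H_{**}$ and $T=T_\ell$. By \eqref{eq:query-ppa}, each such
inclusion is solved by one query with $S=0$ and $G=c(B|_{H_*})^{-1}$. Apply
Theorem~\ref{thm:impossible} with $m=1$ and $N_1=X$.
\end{proof}

\begin{remark}
Condition \eqref{eq:pairwise} holds whenever $\dim N_i>\frac12\dim X$ for all
$i$, even if the subspaces have no common nonzero vector. When $X=N_1=\RR$, the
constraint $x\in V=[-1,1]$ can be dropped from the problems $(s,p)$, by
Theorem~\ref{thm:realization}(ii). Thus the impossibility already holds for
smooth convex functions of two variables under one linear equation. In that
setting smoothness cannot be strengthened to analyticity, because a nonempty
bounded set of minimizers of an analytic convex function is a single point.
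\end{remark}

\section{Divergence of the standard methods}\label{sec:standard}

\subsection{One smooth program for all penalty sequences}

In the next example the completion depends on the ratio of the two constraint
residuals. Every step changes this ratio in the same direction, and no penalty
parameter can change it by more than a factor of two.

\begin{theorem}\label{thm:all-penalties}
There is a convex $\varphi\in C^\infty(\RR\times\RR^2)$ for which
\eqref{eq:problem} has solution set $[-1,1]$ and unique multiplier $0$, and the
following holds. For every $y^0$ with nonzero coordinates and every sequence
$c_k>0$, the subproblems in \eqref{eq:alm} have unique solutions, and
\begin{enumerate}[label=(\roman*)]
\item if $\sum_kc_k<\infty$, then $u^k$ does not tend to zero;
\item if $\sum_kc_k=\infty$, then $y^k\to0$ and every point of $[-1,1]$ is a
cluster point of $\set{x^k}$;
\item if $\set{c_k}$ is nondecreasing, then for any positive nondecreasing
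weights $w_i$, every point of $[-1,1]$ is a cluster point of the averages
$\sum_{i=1}^kw_ix^i\big/\sum_{i=1}^kw_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varphi=F$ be given by Theorem~\ref{thm:realization} with
$g(u)=u_1^2+2u_2^2$, $\Omega=\RR^2\setminus\set0$ and
\[
  \xi(u)=\sin\log\log\bigl(e+\tau(u)^2\bigr),\qquad
  \tau(u):=\frac12\log\frac{u_1^2+u_2^2}{u_1^2+u_2^6}.
\]
Put $u^0:=(y_1^0/2,\,y_2^0/4)$. Since $y^{k+1}=\nabla g(u^{k+1})$, the
iteration is
\[
  u_1^{k+1}=\frac{2}{2+c_k}\,u_1^k,\qquad
  u_2^{k+1}=\frac{4}{4+c_k}\,u_2^k,\qquad
  x^{k+1}=\xi(u^{k+1}).
\]
This gives uniqueness and (i). It also gives $u^k\to0$ and $y^k\to0$ when
$\sum_kc_k=\infty$, which we now assume.

The numbers $l_k:=\log|u_2^k/u_1^k|$ satisfy
\[
  l_{k+1}-l_k=\log\frac{4+2c_k}{4+c_k}\asymp\min\set{c_k,1}.
\]
Thus $l_k\to\infty$ with bounded increments. Since $(4+c_k)^2\ge8(2+c_k)$, the
quotient $|u_1^k|/(u_2^k)^2$ is nondecreasing. Hence
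$(u_2^k)^6/(u_1^k)^2\to0$ and $\tau(u^k)=l_k+o(1)$. The phase
$\log\log(e+\tau(u^k)^2)$ therefore tends to infinity with increments tending
to zero, which proves (ii).

If $\set{c_k}$ is nondecreasing, then $l_k\asymp k$ for large $k$, and the
phase equals $\log\log k+\log2+o(1)$. Thus $x^i-x^k\to0$ uniformly for
$k/\log k\le i\le k$. The smaller indices carry at most a fraction $1/\log k$
of the total weight. The $k$th average therefore differs from $x^k$ by $o(1)$,
and (iii) follows from (ii).
\end{proof}

\subsection{A second-order cone program and the adaptive penalty rule}

Divergence does not require oscillating data. Fix a rational $\alpha\in(0,1]$
and let $D:=\set{x\in\RR^2\mid x\ge0,\ \norm{x}\le1}$. For $x\in D$, put
\[
  \psi_x(y):=\frac{|y_1|^{2+\alpha}}{2+\alpha}
  +\frac{|y_2|^{2+2\alpha}}{2+2\alpha}+x_1y_1^4+x_2y_2^8,
\]
and define
\begin{equation}\label{eq:socp}
  \varphi(x,u):=\psi_x^*(u)\quad\text{for }x\in D,\qquad
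  \varphi(x,u):=+\infty\quad\text{for }x\notin D.
\end{equation}
On $D\times\RR^2$ this is a finite supremum of affine functions of $(x,u)$, so
$\varphi$ is closed and convex. Since $\varphi\ge0$ and $\varphi(x,0)=0$ on $D$,
the solution set is $D$.

The conjugate of a sum of finite convex functions is the infimal convolution of
their conjugates. For $\alpha=1$ and $x\in D$ this gives
\[
  \varphi(x,u)=\min_{v+w=u}\Bigl\{\tfrac23|v_1|^{3/2}+\tfrac34|v_2|^{4/3}
  +\frac{3\,|w_1|^{4/3}}{4^{4/3}x_1^{1/3}}
  +\frac{7\,|w_2|^{8/7}}{8^{8/7}x_2^{1/7}}\Bigr\},
\]
where $0/0=0$ and $a/0=+\infty$ for $a>0$. For other $\alpha$, only the first
two powers and their coefficients change. All exponents are rational, so the
problem has a second-order cone representation \cite[Section~3.3]{BTN}. The
method \eqref{eq:alm} dualizes the two equations $v+w=0$ and keeps the cone
constraints in the subproblem.

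\begin{theorem}\label{thm:socp}
Apply \eqref{eq:alm} to \eqref{eq:socp} from any $y^0$ with nonzero
coordinates. Suppose that $0<c_k\le c_{k+1}\le\beta c_k$ for some $\beta>1$ and
all $k$. Then every pair $(x^k,u^k)$ is uniquely determined and $y^k\to0$. The
sequence $\set{x^k}$ converges if and only if the sequence
\[
  \lambda_k:=\frac{c_k}{c_0+\cdots+c_{k-1}}
\]
converges.
\end{theorem}

\begin{proof}
The subproblems are solvable, since $D$ is compact and $\varphi\ge0$. Strong
convexity in $u$ makes $u^{k+1}$ and $y^{k+1}$ unique. The triple
$(x,u,y)=(x^{k+1},u^{k+1},y^{k+1})$ satisfies $(0,y)\in\partial\varphi(x,u)$,
that is,
\[
  \psi_x^*(u)+\max_{x'\in D}\psi_{x'}(y)=\inner{y}{u}.
\]
By Fenchel's inequality, this means that $u=\nabla\psi_x(y)$ and that $x$
attains the maximum. Hence $y_i^k=(1+a_{i,k})\,y_i^{k+1}$ for $i=1,2$, where
\[
  a_{1,k}:=c_k\bigl(|y_1|^\alpha+4x_1y_1^2\bigr),\qquad
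  a_{2,k}:=c_k\bigl(|y_2|^{2\alpha}+8x_2y_2^6\bigr).
\]
In particular $y_1y_2\ne0$, and $x$ is the unit vector in the direction
$(y_1^4,y_2^8)$. The sequence $|y_i^k|$ decreases. Its limit is zero, since
otherwise $a_{i,k}$ would be bounded away from zero.

Put $p_{i,k}:=|y_i^k|^{-i\alpha}$ and $\sigma_k:=c_0+\cdots+c_{k-1}$. Then
\begin{equation}\label{eq:p}
  p_{i,k+1}=(1+a_{i,k})^{i\alpha}p_{i,k},\qquad
  a_{i,k}\,p_{i,k+1}=(1+o(1))\,c_k .
\end{equation}
These relations imply
\begin{align}
  a_{i,k+1}(1+a_{i,k+1})^{i\alpha}&=(1+o(1))\,\frac{c_{k+1}}{c_k}\,a_{i,k},
  \label{eq:a}\\
  p_{i,k+1}-p_{i,k}&=(1+o(1))\,c_k\,\kappa_i(a_{i,k}),\label{eq:increment}
\end{align}
where $\kappa_i(a):=(1-(1+a)^{-i\alpha})/a$ extends to a positive continuous
function on $[0,\infty)$.

For large $k$, \eqref{eq:a} shows that $a_{i,k+1}>a_{i,k}$ forces
$(1+a_{i,k+1})^{i\alpha}\le2\beta$. Thus $\set{a_{i,k}}$ is bounded. Summing
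\eqref{eq:increment}, and then using \eqref{eq:p} and $\lambda_k\le\beta$, we
obtain
\begin{equation}\label{eq:comparable}
  p_{i,k}\asymp\sigma_k,\qquad a_{i,k}\asymp\lambda_k .
\end{equation}

We claim that, for either $i$, the sequence $\set{a_{i,k}}$ converges if and
only if $\set{\lambda_k}$ does, and that $p_{i,k}/\sigma_k$ then has a positive
limit. If $\set{a_{i,k}}$ converges, then \eqref{eq:increment} gives the limit
of $p_{i,k}/\sigma_k$, and \eqref{eq:p} gives a limit of $c_k/p_{i,k}$. Their
product $\lambda_k$ converges. Conversely, let $\lambda_k\to\lambda$. If
$\lambda=0$, then $a_{i,k}\to0$ by \eqref{eq:comparable}. If $\lambda>0$, then
\begin{equation}\label{eq:ratio}
  c_{k+1}/c_k=\lambda_{k+1}(1+\lambda_k)/\lambda_k\longrightarrow1+\lambda .
\end{equation}
The upper and lower limits of $a_{i,k}$ are positive by \eqref{eq:comparable}.
By \eqref{eq:a}, both solve $(1+a)^{i\alpha}=1+\lambda$, so they are equal. This
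proves the claim.

Let $R_k:=p_{2,k}/p_{1,k}$. Then $x^k$ is the unit vector in the direction
$(R_k^{4/\alpha},1)$, and $R_k\asymp1$. Hence $\set{x^k}$ converges exactly when
$R_k$ has a limit $R\in(0,\infty)$. By the claim, this is so if
$\set{\lambda_k}$ converges.

Conversely, suppose that $R_k\to R$. By \eqref{eq:p},
\[
  a_{1,k}/a_{2,k}\to R,\qquad (1+a_{2,k})^2/(1+a_{1,k})\to1 .
\]
Every cluster point $a$ of $\set{a_{2,k}}$ thus solves $(1+a)^2=1+Ra$, so
$a=0$ or $a=R-2$. If there were two cluster points, a subsequence would have
$a_{2,k}\to R-2>0$ and $a_{2,k+1}\to0$. This contradicts \eqref{eq:a}, because
$c_{k+1}\ge c_k$. Therefore $\set{a_{2,k}}$ converges, and so does
$\set{\lambda_k}$.
\end{proof}

The usual adaptive rule \cite[Section~2.2.5]{Bertsekas} raises the penalty when
the constraint violation has not decreased enough. With $\beta>1$,
$\gamma\in(0,1)$ and $c_1=c_0$, it reads
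\begin{equation}\label{eq:rule}
  c_{k+1}=
  \begin{cases}
    \beta c_k,&\norm{u^{k+1}}>\gamma\norm{u^k},\\
    c_k,&\text{otherwise}.
  \end{cases}
\end{equation}

\begin{corollary}\label{cor:rule}
Suppose that $\gamma>\beta^{-1-1/(2\alpha)}$. Under \eqref{eq:rule}, the primal
sequence for \eqref{eq:socp} fails to converge, for every $c_0>0$ and every
$y^0$ with nonzero coordinates.
\end{corollary}

\begin{proof}
Suppose that $\set{x^k}$ converges, so that $\lambda_k\to\lambda$. In the
notation of the preceding proof,
$|u_i^k|=(1+o(1))\,p_{i,k}^{-1-1/(i\alpha)}$. By \eqref{eq:comparable} the
second coordinate dominates. Since $p_{2,k}/\sigma_k$ has a positive limit,
\[
  \norm{u^{k+1}}/\norm{u^k}\longrightarrow(1+\lambda)^{-1-1/(2\alpha)}.
\]
If $\lambda=0$, the penalty is eventually raised at every step. Then
$\lambda_k\to\beta-1>0$, a contradiction. If $\lambda>0$, then \eqref{eq:ratio}
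forces $1+\lambda=\beta$. The displayed limit is then smaller than $\gamma$, so
the penalty is eventually constant. This contradicts \eqref{eq:ratio}.
\end{proof}

The customary values $\beta=10$ and $\gamma=\frac14$ are covered by $\alpha=1$.
Every other pair $(\beta,\gamma)$ is covered by taking $\alpha$ small enough.

\subsection{Bracketed progressive decoupling}

For the bracketed scheme of \cite[Section~5]{LRS}, divergence on conic data
occurs with constant parameters.

\begin{example}\label{ex:pda}
For $u\in\RR$ and $x\in[0,1]$, let
\[
  h(u,x):=\frac{\max\set{u,0}^3}{3x^2}+\frac{\max\set{-u,0}^3}{3(1-x)^2},
\]
with the same convention on division by zero as above, and let $h=+\infty$ for
other $x$. Minimize $h(u,x)+\delta_{\set0}(v)$ over the linkage subspace
$L:=\set{(u,v,x)\mid u=v}$. Use the brackets $\RR(1,1,0)\subset L\subset L$, and
take $c_k=1$ and $A_k=C_k=rI$ in \cite[Proposition~5.2]{LRS}. With active
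variables $(t^k,t^k,0)$ and $(w^k,-w^k,0)$, the iteration is
\begin{gather*}
  (u^{k+1},x^{k+1})\in\argmin_{u,x}
  \Bigl\{h(u,x)-w^ku+\frac r2(u-t^k)^2\Bigr\},\\
  t^{k+1}=\frac{u^{k+1}}2,\qquad w^{k+1}=w^k-\frac r2\,u^{k+1}.
\end{gather*}
For every $r>0$ and $(t^0,w^0)\ne(0,0)$, infinitely many subproblems force
$x^{k+1}=0$, and infinitely many force $x^{k+1}=1$.
\end{example}

\begin{proof}[{\bf Detail}]
The function $h$ is a sum of closed perspectives of convex powers, and is
second-order cone representable. Its minimum over $x$ is $|u|^3/3$. This is
attained only at $x=1$ if $u>0$, and only at $x=0$ if $u<0$. The primal--dual
solutions form the compact set given by $t=w=0$ and $x\in[0,1]$.

Let $U$ be the inverse of $u\mapsto u+u|u|/r$, and put $p_k:=t^k+w^k/r$. Then
$u^{k+1}=U(p_k)$ and $p_{k+1}=w^k/r$, so
\[
  p_{k+2}=p_{k+1}-\tfrac12U(p_k).
\]
Two consecutive terms cannot vanish, since the recurrence can be run backward
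to $(p_0,p_1)\ne(0,0)$.

Suppose that $p_k\ge0$ for all large $k$. Then $p_k$ is eventually
nonincreasing, hence eventually positive, and it tends to zero. Since
$U(p)/p\to1$ as $p\to0$, the positive ratios $\rho_k:=p_{k+1}/p_k$ eventually
satisfy
\[
  \rho_{k+1}-\rho_k\le1-\rho_k-\frac1{3\rho_k}\le1-\frac2{\sqrt3}<0,
\]
which is impossible. Hence $p_k<0$ infinitely often. As $U$ is odd, also
$p_k>0$ infinitely often.
\end{proof}

This iteration is also ADMM for minimizing $h(u,x)$ subject to $(u,0)=(t,t)$.

\section{Convergence with changing kernels}\label{sec:moving}

In this section $T$ is maximal monotone on $\HH$, and $Z:=\zer T$ is nonempty
and bounded. By \cite[Theorems~2.2, 2.3 and~3.6]{LRS}, every semidefinite step
is then solvable, and its active component is given by the resolvent of a
maximal monotone mapping.

The following scheme updates the proximal center only in the regularized
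directions. This is the update used for linear systems in sketch-and-project
methods \cite{GowerRichtarik}.

\begin{algorithm}\label{alg:moving}
Choose $a^0\in\HH$, orthogonal projections $P_k$, and stepsizes $c_k$ with
$\inf_kc_k>0$. Given $a^k$, choose $z^{k+1}$ and define $a^{k+1}$ by
\[
  0\in T(z^{k+1})+c_k^{-1}P_k(z^{k+1}-a^k),\qquad
  a^{k+1}=a^k+P_k(z^{k+1}-a^k).
\]
\end{algorithm}

\begin{assumption}\label{ass:dense}
For every $\eps>0$ there is an integer $n$ such that, for infinitely many $k$,
\[
  \max_{\norm{e}=1}\ \min_{k\le j<k+n}\norm{e-P_je}\le\eps .
\]
\end{assumption}

\begin{theorem}\label{thm:moving}
Under Assumption~\ref{ass:dense}, the centers $a^k$ in
Algorithm~\ref{alg:moving} converge to a point of $Z$, however the points $z^k$
are chosen.
\end{theorem}

\begin{proof}
We have $w^k:=c_k^{-1}(a^k-a^{k+1})\in T(z^{k+1})\cap\rge P_k$ and
$P_ka^{k+1}=P_kz^{k+1}$. Monotonicity therefore gives
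\begin{equation}\label{eq:cut}
  \inner{a^k-a^{k+1}}{z-a^{k+1}}\le0\qquad\text{for all }z\in Z.
\end{equation}
Hence $\norm{a^{k+1}-z}^2+\norm{a^{k+1}-a^k}^2\le\norm{a^k-z}^2$ for $z\in Z$.
It follows that $\set{a^k}$ is bounded, $a^{k+1}-a^k\to0$, $w^k\to0$, and
$\dist(a^k,Z)$ decreases to some $d\ge0$.

The sequence $\set{z^k}$ is bounded. Otherwise a subsequence would tend to
infinity in a unit direction $v$, and monotonicity would give
$\inner{w}{v}\le0$ for all $w\in\rge T$. By maximality, $Z+tv\subset Z$ for all
$t\ge0$, contrary to the boundedness of $Z$. Since the graph of $T$ is closed,
$\dist(z^k,Z)\to0$.

Suppose that $d>0$, and let $M:=\sup_k\norm{a^k-z^k}$. Let $e^k$ be the unit
vector pointing from the projection of $a^k$ onto $Z$ toward $a^k$. Then
$\inner{e^k}{a^k-z}\ge d$ for all $z\in Z$. Fix $\eps>0$. For infinitely many
$k$, Assumption~\ref{ass:dense} gives $j\in[k,k+n)$ with
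$\norm{e^k-P_je^k}\le\eps$. Along these indices,
\[
  d-o(1)\le\inner{e^k}{a^{j+1}-z^{j+1}}
  =\inner{e^k-P_je^k}{a^{j+1}-z^{j+1}}\le\eps M .
\]
This is impossible for small $\eps$, so $d=0$. Thus $\set{a^k}$ has a cluster
point in $Z$. The distance to that point is nonincreasing, so the whole sequence
converges.
\end{proof}

\begin{corollary}\label{cor:rank-one}
Let $\varphi$ be closed, proper and convex, with $\zer T_\ell$ nonempty and
bounded. Let $\inf_kc_k>0$, and let the vectors $e_k$ be independent and
uniformly distributed on the unit sphere of $X$. Consider the iteration
\begin{gather*}
  (x^{k+1},u^{k+1})\in\argmin_{x,u}\Bigl\{\varphi(x,u)-\inner{y^k}{u}
  +\frac{c_k}2\norm{u}^2+\frac1{2c_k}\inner{e_k}{x-\hat x^k}^2\Bigr\},\\
  y^{k+1}=y^k-c_ku^{k+1},\qquad
  \hat x^{k+1}=\hat x^k+\inner{e_k}{x^{k+1}-\hat x^k}\,e_k .
\end{gather*}
Then $(\hat x^k,y^k)$ converges almost surely to a primal--dual solution. If
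$\dim X\ge3$, no method whose primal proximal terms are of rank one, with
directions taken from a fixed finite set, has this property on all of $\CC$.
\end{corollary}

\begin{proof}
By \eqref{eq:query-ppa}, this is Algorithm~\ref{alg:moving} for $T_\ell$ with
$P_k(x,y)=(\inner{e_k}{x}e_k,\,y)$. The inequality in
Assumption~\ref{ass:dense} holds whenever $e_k,\ldots,e_{k+n-1}$ form an
$\eps$-net of the sphere. For large $n$ this has positive probability, and
disjoint blocks are independent. Hence the assumption holds almost surely. For
the last assertion, any two hyperplanes in $X$ have a nonzero common vector, so
Theorem~\ref{thm:impossible} applies.
\end{proof}

The corollary shows that finiteness of the family is essential in
Theorem~\ref{thm:impossible}. The next result, applied to $T_\ell$ with
$d_1,d_2\in X$, shows that \eqref{eq:pairwise} cannot be omitted either.

\begin{proposition}\label{prop:two-lines}
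Let $d_1,d_2\in\HH$ be linearly independent. There is an algorithm that uses
only semidefinite steps with kernels $\RR d_1$ and $\RR d_2$, and that converges
to a point of $Z$ whenever $Z$ is nonempty and bounded.
\end{proposition}

\begin{proof}
For each $a$ in a dense sequence and for $i=1,2$, take one step of
Algorithm~\ref{alg:moving} from $a$, with stepsize one and the projection onto
$d_i^\perp$. Call the new center $a^+$. It depends continuously on $a$. By
\eqref{eq:cut}, the set $\set{z\mid\inner{a-a^+}{z-a^+}\le0}$ contains
$Z+\RR d_i$. If $a\notin Z+\RR d_i$, then $a^+\ne a$, and the sets obtained from
nearby centers exclude $a$. The intersection $O_k$ of the first $k$ such sets
therefore decreases to the compact set
\[
  O:=(Z+\RR d_1)\cap(Z+\RR d_2).
\]
The sets $O_k$ are eventually bounded, since otherwise they would have a common
recession direction.

Let $Q$ be the orthogonal projection onto $\set{d_1,d_2}^\perp$. Once $O_k$ is
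bounded, output the component $z$ of a solution of
\[
  \max_{z,\ s_1,s_2\ge0}\bigl\{s_1+s_2-\norm{Qz}^2\ \big|\
  z+[-s_1,s_1]d_1+[-s_2,s_2]d_2\subset O_k\bigr\}.
\]
The feasible sets are compact and nested. Hence every cluster point of these
solutions solves the same problem with $O$ in place of $O_k$.

In the limiting problem, strict concavity determines $Qz$ uniquely. The
corresponding planar section of $O$ is the parallelogram, possibly degenerate,
circumscribed about the section of $Z$. The only maximizer is this
parallelogram, so the outputs converge to its center.

It remains to see that the center lies in $Z$. This is clear in the degenerate
case. Otherwise, choose coordinates in which the parallelogram is $[-1,1]^2$. If
the center were not in $Z$, some $\mu_1z_1+\mu_2z_2$ would be positive on the
section of $Z$, and by symmetry we may take $\mu_1\ge|\mu_2|$. This fails at a
point where that section meets the side $z_1=-1$.
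\end{proof}

\section{Conclusion}\label{sec:conclusion}

With a fixed nontrivial kernel, boundedness and optimality of cluster points
cannot be improved to convergence by any choice of parameters or any processing
of the iterates. The same obstruction applies to finitely many kernels that
intersect pairwise. It disappears when the regularized directions sweep out the
whole space, even if only one primal direction is regularized at each step.

Two matters are not settled here. First, we do not classify the finite families
that violate \eqref{eq:pairwise}, beyond Proposition~\ref{prop:two-lines}.
Second, our results do not decide the case of \eqref{eq:alm} with a constant
penalty and general semialgebraic data. There, the recent non-oscillation
theorems for gradient flows \cite{Ding,DJK} point toward convergence.
Corollary~\ref{cor:rule} shows that no such result can extend to the adaptive
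penalty rule.

\begin{thebibliography}{99}

\bibitem{BTN}
A.~Ben-Tal and A.~Nemirovski,
\emph{Lectures on Modern Convex Optimization}, SIAM, Philadelphia, 2001.

\bibitem{Bertsekas}
D.~P. Bertsekas,
\emph{Constrained Optimization and Lagrange Multiplier Methods},
Academic Press, New York, 1982.

\bibitem{BertsekasTseng}
D.~P. Bertsekas and P.~Tseng,
Partial proximal minimization algorithms for convex programming,
\emph{SIAM J. Optim.} 4 (1994), 551--572.

\bibitem{BCP}
J.~Bolte, C.~W. Combettes and E.~Pauwels,
The iterates of the Frank--Wolfe algorithm may not converge,
\emph{Math. Oper. Res.} 49 (2024).

\bibitem{BoltePauwels}
J.~Bolte and E.~Pauwels,
Curiosities and counterexamples in smooth convex optimization,
\emph{Math. Program.} 195 (2022), 553--603.

\bibitem{BCLN}
K.~Bredies, E.~Chenchene, D.~A. Lorenz and E.~Naldi,
Degenerate preconditioned proximal point algorithms,
\emph{SIAM J. Optim.} 32 (2022), 2376--2401.

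\bibitem{Ding}
Y.~Ding,
Non-oscillation of real analytic gradient trajectories,
arXiv:2612.21513, 2026.

\bibitem{DJK}
T.~Do, A.~Jentzen and B.~Kuckuck,
Non-oscillation of gradient trajectories for definable potentials,
arXiv:2612.33902, 2026.

\bibitem{GGK}
J.~C. Gilbert, C.~C. Gonzaga and E.~Karas,
Examples of ill-behaved central paths in convex optimization,
\emph{Math. Program.} 103 (2005), 63--94.

\bibitem{Gold}
E.~M. Gold,
Language identification in the limit,
\emph{Inform. and Control} 10 (1967), 447--474.

\bibitem{GowerRichtarik}
R.~M. Gower and P.~Richt\'arik,
Randomized iterative methods for linear systems,
\emph{SIAM J. Matrix Anal. Appl.} 36 (2015), 1660--1690.

\bibitem{Ha}
C.~D. Ha,
A generalization of the proximal point algorithm,
\emph{SIAM J. Control Optim.} 28 (1990), 503--512.

\bibitem{HHXF}
X.~He, N.-J. Huang, Y.-B. Xiao and Y.-P. Fang,
Convergence of iterates and improved rates for accelerated augmented Lagrangian
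methods for linearly constrained convex optimization,
arXiv:2605.19467, 2026.

\bibitem{LPS}
T.~Larsson, M.~Patriksson and A.-B. Str\"omberg,
Ergodic, primal convergence in dual subgradient schemes for convex programming,
\emph{Math. Program.} 86 (1999), 283--312.

\bibitem{LRS}
X.~Li, R.~T. Rockafellar and D.~Sun,
Semidefinite implementations of the proximal point algorithm and consequences
for progressive decoupling in optimization,
arXiv:2609.23519, 2026.

\bibitem{NY}
A.~S. Nemirovsky and D.~B. Yudin,
\emph{Problem Complexity and Method Efficiency in Optimization},
Wiley, New York, 1983.

\bibitem{Rockafellar1976}
R.~T. Rockafellar,
Augmented Lagrangians and applications of the proximal point algorithm in convex
programming,
\emph{Math. Oper. Res.} 1 (1976), 97--116.

\bibitem{Glowinski}
\emph{A positive answer to Glowinski's open question for convex quadratic
composite problems}, preprint, arXiv:2612.44127.

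\end{thebibliography}

\end{document}
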